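# Restricted full matching and network flows: a short proof via degree counts

Claude

*Autonomous unpublished manuscript*

**Abstract**

A full match sorts treated and control subjects into groups, each having a single treated subject or a single control. Hansen and Klopfer showed that an optimal full match, subject to limits on the groups' composition and a target number of controls, can be read from a minimum-cost flow. Their theorem assumes that the target is arithmetically compatible with the limits and, if treated subjects may share a control, that discrepancies are positive.

This paper gives a shorter, self-contained proof, for the same network and under the same assumptions. Whether a set of treated-control pairs arises from an integral flow turns out to depend only on its degrees, through the given limits and one two-sided inequality. Once this is known, the theorem follows by counting and by deleting edges, in a single argument for designs with and without shared controls. If some discrepancies are zero, one pass of edge deletion turns a minimum-cost flow into an optimal match.

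*Key words:* degree constraint, edge cover, matched sampling, minimum cost flow, observational study

## 1 Introduction

Full matching arranges the subjects of an observational study in matched sets, joining one treated subject to one or more controls, or one control to one or more treated subjects. Rosenbaum (1991) introduced the design and showed how to optimize it by network flows. Because lopsided matched sets cost precision, analysts often limit their composition (Hansen 2004), and they may also wish to leave some controls out.

Hansen and Klopfer (2006), developing Olsen (1997), gave a network that accommodates both requirements. Their main result concerns *well-specified* problems, those whose target number of controls is arithmetically compatible with the limits. Such a problem is solvable exactly when its network has an integral flow. Moreover, if controls may not be shared or all discrepancies are positive, every minimum-cost integral flow yields an optimal match. Their proof occupies five lemmas and an appendix. The one given here, in §§ 3.2–3.4, has two short lemmas and uses no outside result.

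### 1.1 Why work with degrees?

The original argument goes inside the network three times: to build a flow from a match, to trace a flow when controls may not be shared, and to reroute a flow when they may. The complication comes from the target number $m$ of controls. The network makes $m$ controls send flow to a sink, but a matched control need not be among them, so a match can correspond to many flows.

We remove this choice at the outset. Let $K$ be the largest number of treated subjects allowed to share a control. For any set of pairs that obeys the limits on degrees, whether or not it is a match, the network's remaining constraints amount to

$$\#\{\text{controls used } K \text{ times}\}\;\le\; m\;\le\;\#\{\text{controls used at least once}\}.$$

When $K=1$ the two counts coincide, and exactly $m$ controls are used. When $K\ge2$, the left inequality is automatic for full matches in a well-specified problem, and the condition is that at least $m$ controls be used. Both inequalities survive the deletion of any pair whose control remains in use. These three remarks carry the proof.

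## 2 The problem and its place in earlier work

### 2.1 Restricted full matches as sets of edges

Let $T$ and $C$ be disjoint finite sets of treated units and controls, with discrepancies $M[t,c]\in[0,\infty]$. The permissible pairs, or *edges*, form the set $E=\{(t,c):M[t,c]<\infty\}$. For $F\subseteq E$, let $d(v)$ be the number of edges of $F$ at the unit $v$, and put

$$n_j(F)=\#\{c\in C: d(c)\ge j\},\qquad M(F)=\sum_{(t,c)\in F}M[t,c].$$

We identify a match with the set of treated-control pairs that share a matched set. A *full match* is then a set $F\subseteq E$ whose connected components, unmatched units aside, are stars. In a full match, $d(v)$ counts the members of the opposite group in $v$'s matched set, $n_1(F)$ counts the matched controls, and $M(F)$ is the *net discrepancy*.

A *full-matching problem* $\mathbf f$ also specifies integers $1\le L\le U$, $K\ge1$ and $m\ge0$, with

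$$L=1\quad\text{whenever}\quad K\ge 2 .$$

Every treated unit is to be matched, and each matched set is to have between $L$ and $U$ controls and at most $K$ treated units. Thus a *solution* of $\mathbf f$ is a full match $F$ such that

$$L\le d(t)\le U\quad(t\in T),\qquad d(c)\le K\quad(c\in C), \tag{1}$$

and such that $n_1(F)\ge m$, with equality required if $K=1$. A solution is *optimal* if it minimizes $M(F)$ among solutions. The problem is *well-specified* if $(L/K)|T|\le m\le U|T|$.

These are Hansen and Klopfer's problems. In their notation, $U=\mathtt{maxc}$, $L=\max(1,\mathtt{minc})$, $K=\tilde U=\max(1,1/\mathtt{minc})$ and $m=\mathtt{n_c}$. Reading $m$ as exact when $K=1$, and as a lower bound otherwise, is also their convention (see the end of their § 3.4).

### 2.2 A note on earlier arguments

That a minimal edge cover consists of stars is classical (for edge covers see Schrijver 2003), and the connection with unrestricted full matching goes back to Rosenbaum (1991). Zhang, Mackay and Baiocchi (2020, Proposition 4.2) reduce a minimum-cost edge cover to stars in order to handle nonnegative costs in a non-bipartite design. Degree bounds like (1) appear in integer-programming formulations such as that of Dong and Lee (2026). None of these treats the target $m$. Meng, Chen and Zhang (2025) analyze a network for fine balance without shared controls. Like Hansen and Klopfer, they construct a flow for one direction of the equivalence and trace a flow for the other.

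For the full theorem, the only earlier argument we know is Hansen and Klopfer's. We borrow two ideas from it: the edge deletion in their Lemma 5, and a count of treated units in their appendix. The contribution here is the exact criterion of Lemma 1 below, which lets those two ideas finish the proof unaided. Section 3.5 compares the arguments step by step.

## 3 Full matches and the supports of flows

### 3.1 The network

The network $\mathbf{nwk}(\mathbf f)$ of Olsen (1997) and Hansen and Klopfer (2006) has a node for each unit and two further nodes, `Sink` and `Overflow`. Its arcs are as follows.

| Arc | Permitted flow | Cost per unit |
|---|---|---|
| $t\to c$, for $(t,c)\in E$ | $[0,1]$ | $M[t,c]$ |
| $t\to$ `Overflow`, for $t\in T$ | $[0,U-L]$ | $0$ |
| $c\to$ `Sink`, for $c\in C$ | $[0,1]$ | $0$ |
| $c\to$ `Overflow`, for $c\in C$ | $[0,K-1]$ | $0$ |

An *integral flow* assigns each arc an integer in its permitted range, so that outflow minus inflow is $U$ at each treated unit, $0$ at each control, $-m$ at `Sink`, and $m-U|T|$ at `Overflow`. Its *support* is the set $F$ of edges in $E$ that carry a unit of flow, and its cost is $M(F)$. The subclassification induced by the flow consists of the connected components of $F$. We call $F\subseteq E$ *a support* if it is the support of some integral flow.

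### 3.2 Which sets of edges are supports?

**Lemma 1** *A set $F\subseteq E$ is a support if and only if it satisfies (1) and*

$$n_K(F)\le m\le n_1(F). \tag{2}$$

*Proof.* Put one unit of flow on each edge of $F$ and none on the rest of $E$. We determine when the remaining arcs can be filled in.

A treated unit $t$ must send $U-d(t)$ to `Overflow`. This is permitted exactly when $L\le d(t)\le U$.

A control $c$ sends one unit or none to `Sink`, and the rest of its $d(c)$ units to `Overflow`. Sending one is permitted exactly when $1\le d(c)\le K$, and sending none exactly when $d(c)\le K-1$. So we need $d(c)\le K$ for all $c$, and then the controls feeding `Sink` may form any set $S$ with

$$\{c:d(c)=K\}\subseteq S\subseteq\{c:d(c)\ge1\}.$$

`Sink` requires $|S|=m$, which can be arranged exactly when (2) holds. The requirement at `Overflow` follows from the others, since it receives whatever part of the total supply $U|T|$ does not go to `Sink`. □

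### 3.3 Supports and solutions

Call an edge of $F$ *redundant* if both of its ends have degree at least two. To *prune* $F$ is to delete redundant edges one at a time, updating degrees, until none remains. The result is a full match: every neighbor of a unit of degree two or more then has degree one, so the components are stars.

**Lemma 2** *Let $\mathbf f$ be well-specified.*

*(a) A full match is a solution if and only if it is a support.*

*(b) Pruning a support yields a solution. If $K=1$, pruning deletes nothing.*

*Proof.* (a) By Lemma 1, both properties require (1) and $m\le n_1(F)$, so assume these. It remains to consider the inequality $n_K(F)\le m$. If $K=1$, it says that $n_1(F)=m$, which is the remaining requirement on a solution. If $K\ge2$, it always holds: controls of degree $K$ are centers of disjoint stars, so $K\,n_K(F)\le|T|\le Km$.

(b) If a support has a redundant edge, then $K\ge2$ by (1), and hence $L=1$. Deleting that edge leaves both of its ends with positive degree. This preserves (1), leaves $n_1$ unchanged, and does not increase $n_K$, so by Lemma 1 the result is again a support. Pruning therefore ends at a support that is a full match, and (a) applies. □

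### 3.4 Optimal matches as minimum-cost flows

**Theorem** *Let $\mathbf f$ be a well-specified full-matching problem.*

*(i) $\mathbf f$ has a solution if and only if $\mathbf{nwk}(\mathbf f)$ has an integral flow. In that case the least net discrepancy of a solution equals the least cost of an integral flow.*

*(ii) Pruning the support of any minimum-cost integral flow yields an optimal solution.*

*(iii) If $K=1$, or if all discrepancies are strictly positive, then the supports of minimum-cost integral flows are exactly the optimal solutions.*

*Proof.* By Lemma 2, every solution is a support, and every support $F$ prunes to a solution $F'\subseteq F$, for which $M(F')\le M(F)$. This gives (i) and (ii), and shows that each optimal solution is the support of a minimum-cost integral flow.

Conversely, let $F$ be the support of a minimum-cost integral flow, so that $F'$ is optimal and $M(F')=M(F)$. If discrepancies are positive, this equality forces $F=F'$. If $K=1$, then $F=F'$ by Lemma 2(b). □

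Parts (i) and (iii) are Hansen and Klopfer's theorem. Their intermediate conclusions are recovered as well: by Lemma 2, every solution is induced by an integral flow, and when $K=1$ every integral flow induces a solution.

### 3.5 What has been saved

| Step in Hansen and Klopfer's argument | What replaces it |
|---|---|
| Lemma 1: an imported criterion on diameters of components | The one-sentence remark on stars in § 3.3 |
| Lemma 2 and appendix: order the controls, route their flow in two stages, and check capacities | The inequality $K\,n_K\le\lvert T\rvert\le Km$ |
| Lemma 3: a separate analysis of flows when $K=1$ | Condition (2) with $K=1$ |
| Lemma 5: reroute flow on three arcs and recheck the constraints | Deletion fixes $n_1$ and cannot raise $n_K$ |
| End of Lemma 5: the match obeys the restrictions (proof omitted there) | Conditions (1) and (2) |

The price of these savings is Lemma 1, the only place where a capacity or a conservation equation is examined.

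Avoiding diameters also removes a small inaccuracy. In the manuscript version, full matches are characterized by having components of diameter at most two. The complete bipartite graph on two treated units and two controls has diameter two and is not a full match. The slip is easily repaired and does not affect the truth of the theorem.

## 4 Practical remarks

### 4.1 The role of the hypotheses

Positivity cannot be dropped from (iii) when $K\ge2$, as § 5 illustrates. Hansen and Klopfer secure it by adding some $\epsilon>0$ to every discrepancy. Since there are finitely many solutions, for small enough $\epsilon$ every optimum of the altered problem is an optimum of the original one. Part (ii) offers an alternative that requires no choice of $\epsilon$.

Well-specification was used only through the inequality $|T|\le Km$, and only for $K\ge2$. It cannot be dropped either. Take four treated units and two controls, with all pairs permissible, $L=U=1$, $K=2$ and $m=1$. Two matched sets, each with two treated units, form a solution. Yet every $F$ satisfying (1) has $n_2(F)=2>m$, so there is no integral flow.

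### 4.2 Computation

The network is unchanged, so running-time bounds for solving it are unchanged too. Pruning needs only one pass over the support: degrees never rise, so an edge that is not redundant when inspected cannot become redundant later. By Lemma 2(b) and part (i) of the theorem, if the problem is well-specified and a solver returns an integral flow within $\delta$ of minimum cost, this pass produces a solution within $\delta$ of optimal.

## 5 Example: a department with tied covariates

Hansen and Klopfer's Table 1 lists log grant funding for six women, here $t_1,\dots,t_6$, and nine men, here $c_1,\dots,c_9$:

$$\text{women: } 0,\ 0,\ 0,\ 0,\ 4.4,\ 6.1;\qquad \text{men: } 0,\ 0,\ 0,\ 4.4,\ 5.0,\ 5.7,\ 5.9,\ 6.0,\ 6.3 .$$

Discrepancies are absolute differences, so several are zero. Take $L=1$, $U=4$, $K=2$ and $m=9$, which makes the problem well-specified. Let $F$ consist of the path $t_1c_1t_2c_2t_3c_3t_4$, the edges from $t_5$ to $c_4$ and $c_5$, and the edges from $t_6$ to $c_6,\dots,c_9$.

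Condition (1) holds, and $n_2(F)=3\le 9=n_1(F)$, so $F$ is a support. Its cost is $0.6+0.4+0.2+0.1+0.2=1.5$. This is the minimum, because every support uses all nine men, and their distances to the nearest woman sum to $1.5$. So a minimum-cost flow can have a support that is not a full match.

Pruning along the path deletes $(t_2,c_1)$ and $(t_3,c_2)$, leaving the matched sets

$$\{t_1,c_1\},\quad\{t_2,c_2\},\quad\{t_3,t_4,c_3\},\quad\{t_5,c_4,c_5\},\quad\{t_6,c_6,c_7,c_8,c_9\}.$$

By part (ii) of the theorem this match is optimal. Its net discrepancy, $1.5$, agrees with the value Hansen and Klopfer report.

## References

Dong, Z. and Lee, Y. (2026), "Network-Constrained Matching and Randomization-Based Inference for Causal Effects," arXiv:2610.04102.

Hansen, B. B. (2004), "Full Matching in an Observational Study of Coaching for the SAT," *Journal of the American Statistical Association*, 99, 609–618.

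Hansen, B. B. and Klopfer, S. O. (2006), "Optimal Full Matching and Related Designs via Network Flows," *Journal of Computational and Graphical Statistics*, 15, 609–627. Numbering and comparisons in the present paper refer to the manuscript revised in October 2005.

Meng, Q., Chen, Z., and Zhang, B. (2025), "One-shot Variable-Ratio Matching with Fine Balance," arXiv:2510.04383.

Olsen, S. (1997), "Multivariate Matching with Non-Normal Covariates in Observational Studies," Ph.D. thesis, University of Pennsylvania.

Rosenbaum, P. R. (1991), "A Characterization of Optimal Designs for Observational Studies," *Journal of the Royal Statistical Society, Series B*, 53, 597–610.

Schrijver, A. (2003), *Combinatorial Optimization: Polyhedra and Efficiency*, Berlin: Springer.

Zhang, B., Mackay, E. J., and Baiocchi, M. (2020), "Statistical Matching and Subclassification with a Continuous Dose: Characterization, Algorithm, and Application to a Health Outcomes Study," arXiv:2012.07182.
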